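\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\title{Existence of the codifference decomposition \\
of linear fractional stable motions, \\
with application to forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garcin, Sawaya, and Valade forecast the linear fractional stable motion (LFSM) by means of a triangular combination of independent $\alpha$-stable variables that has the same codifference as the process. They prove that this decomposition is unique if it exists and if its coefficients are positive and monotone. We settle the existence problem for $\alpha\in[1,2]$ and Hurst exponent $H<1/\alpha$, the regime of rough volatility. For any number of observations, at any times, the decomposition exists and is unique. Its coefficients are automatically positive and monotone, and its diagonal obeys bounds that do not depend on the dimension. The threshold $\alpha=1$ is sharp: for every $\alpha<1$ and every $H$, three consecutive observations taken late enough have no decomposition. When $H>1/\alpha$, we show that the codifference of the increments is a convex function of the lag, and deduce that the vector of increments has a unique decomposition in every dimension. For the process itself, our result in this last regime is only partial. The main tool is a nonlinear elimination step which preserves Kalmanson's four-point inequalities.
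\end{abstract}

\section{Introduction}

The linear fractional stable motion (LFSM) is a selfsimilar process with both heavy tails and dependent increments~\cite{SamTaq}. It has a stability parameter $\alpha\in(0,2]$ and a Hurst exponent $H\in(0,1)$. For $\alpha=2$, it is the fractional Brownian motion (fBm). A vector of observations of an fBm is the image of independent variables by the Cholesky factor of its covariance matrix, and this factor gives the optimal forecast. For $\alpha<2$, there is no covariance matrix to factorize.

Other measures of dependence have been tried in its place. Karcher, Shmileva, and Spodarev study linear predictors built on the covariation~\cite{KSS}. Spodarev, Shmileva, and Roth observe that using the codifference instead leads to nonlinear equations whose solvability is unclear~\cite[Section 4.4]{SSR}. More recently, Garcin, Sawaya, and Valade have introduced a stable analogue of the Cholesky factor~\cite{GSV}. They look for a lower triangular matrix which maps independent stable variables to a vector with the codifference matrix of the LFSM, and they apply the resulting predictor to series of volatilities.

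Their main theorem is conditional. It states that if such a matrix exists, and if its columns are positive and monotone, then it is the only one with these properties~\cite[Theorem 1]{GSV}. Apart from the cases $\alpha=2$ and $H=1/\alpha$, existence is proved there for one off-diagonal coefficient only. Otherwise it is tested numerically, and the tests fail for small values of $\alpha$. We know of no later result on this question.

Existence does not follow from general principles. It amounts to placing $d+1$ points in $\ell_\alpha^d$, in triangular position and at prescribed distances. For $1\leq\alpha<2$, Ball showed that some sets of $d+1$ points of $L^\alpha$ need a number of coordinates of order $d^2$~\cite{Ball}. The signs of the coefficients require an argument even in the Gaussian case: for $H>1/2$, the positivity of the Cholesky factor of the fractional Gaussian noise is a result of Mishura, Ralchenko, and Shklyar~\cite{MRShk}.

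In this article, we remove all the conditions of~\cite[Theorem 1]{GSV} when $\alpha\geq1$ and $H<1/\alpha$. Existence, positivity, and monotonicity become conclusions, valid in every dimension and for arbitrary observation times. This is the range relevant to the realized volatilities studied in~\cite{GSV}. We also prove that this statement is false for every pair $(\alpha,H)$ with $\alpha<1$. When $H>1/\alpha$, the same method decomposes the vector of increments in every dimension. For the process itself, with $H>1/\alpha$ and $\alpha<2$, we only reach dimensions up to about $\exp(c_\alpha/(\alpha H-1))$, for an explicit constant $c_\alpha>0$.

Section~\ref{sec:prelim} recalls the model and defines the decomposition. Section~\ref{sec:exist} contains the results on existence and nonexistence, and Section~\ref{sec:forecast} draws their consequences for the predictor. Section~\ref{sec:conclusion} lists what remains open. The proofs are gathered in the appendices.

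\section{Preliminaries: the LFSM and its decomposition}\label{sec:prelim}

We first recall some standard facts, for which we refer to~\cite[Chapters 2, 3, and 7]{SamTaq}. We then write the decomposition as a system of equations.

\subsection{Codifference of the LFSM}

A symmetric $\alpha$-stable ($S\alpha S$) variable $U$ of scale $\|U\|_\alpha$ satisfies $\E[e^{i\theta U}]=\exp(-\|U\|_\alpha^\alpha|\theta|^\alpha)$. The codifference of jointly $S\alpha S$ variables is
$$\CD(U,W)=\|U\|_\alpha^\alpha+\|W\|_\alpha^\alpha-\|U-W\|_\alpha^\alpha.$$
Throughout, $\mathbf Z=(Z_1,\dots,Z_d)'$ has independent $S\alpha S$ components of scale 1, so that $\|\sum_j c_jZ_j\|_\alpha^\alpha=\sum_j|c_j|^\alpha$. Likewise, a standard $S\alpha S$ L\'evy motion $L_\alpha$ satisfies $\|\int f\,dL_\alpha\|_\alpha^\alpha=\int|f|^\alpha$.

The LFSM is the process
$$X_t=\int_{\mathbb R}\left[(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\right]dL_\alpha(s).$$
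It is $H$-selfsimilar and has stationary increments. With $K=\|X_1\|_\alpha$ and $\beta=\alpha H$, we thus have
\begin{equation}\label{eq:scale}
\|X_t-X_s\|_\alpha^\alpha=K^\alpha|t-s|^\beta.
\end{equation}

\subsection{Triangular decomposition of a stable vector}

Let $\mathbf U=(U_1,\dots,U_d)'$ be jointly $S\alpha S$. Following~\cite{GSV}, we call \emph{decomposition} of $\mathbf U$ a real lower triangular matrix $\mathbf A=(a_{i,j})_{1\leq i,j\leq d}$ such that $\mathbf A\mathbf Z$ and $\mathbf U$ have the same codifference matrix. Changing the sign of a column does not change the law of $\mathbf A\mathbf Z$, so we always normalize the diagonal by $a_{j,j}\geq0$. No other constraint is imposed. We set $U_0=0$ and $a_{0,j}=0$.

\begin{pro}\label{pro:system}
Let $D(i,\ell)=\|U_\ell-U_i\|_\alpha^\alpha$. A lower triangular matrix with nonnegative diagonal is a decomposition of $\mathbf U$ if and only if
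\begin{equation}\label{eq:system}
\sum_{j=1}^d|a_{\ell,j}-a_{i,j}|^\alpha=D(i,\ell),\qquad 0\leq i<\ell\leq d.
\end{equation}
If $\alpha>1$ and $\mathbf U$ has a decomposition with positive diagonal, then it has no other decomposition.
\end{pro}

Appendix~\ref{sec:proof_system} gives the proof, which follows the one of~\cite[Theorem 1]{GSV}. It relies on the function
$$f_c(z)=|z|^\alpha-|z-c|^\alpha,\qquad c>0.$$
For every $\alpha$, this function increases strictly on $[0,c]$, from $-c^\alpha$ to $c^\alpha$. If $\alpha>1$, it is an increasing bijection of $\mathbb R$. If $\alpha=1$, it is constant on each side of $[0,c]$. If $\alpha<1$, it decreases on $[c,\infty)$.

We are mostly interested in $\mathbf U=(X_{t_1},\dots,X_{t_d})'$, with $0=t_0<t_1<\dots<t_d$. The setting of~\cite{GSV} is $t_i=t+i-1$ with $t$ an integer, and our $a_{i,j}$ is written $a_{t,i-1,j-1}$ there. The theorem of that article assumes that $a_{j,j},\dots,a_{d,j}$ are positive, and that they decrease if $H<1/\alpha$, are constant if $H=1/\alpha$, and increase if $H>1/\alpha$.

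\section{Existence of the decomposition}\label{sec:exist}

We begin with the main theorem. We then state the general principle behind it, and apply this principle to positively dependent increments.

\subsection{Negative dependence: $H<1/\alpha$}

The inequality $H<1/\alpha$ is automatic when $\alpha\leq1$. The two parts of the next theorem therefore cover the whole region of negative dependence.

\begin{thm}\label{thm:main}
Let $(X_t)_{t\in\mathbb R}$ be an LFSM with $H<1/\alpha$.
\begin{enumerate}
\item[(i)] Let $\alpha\in[1,2]$. For every $d\geq1$ and all times $0=t_0<t_1<\dots<t_d$, the vector $(X_{t_1},\dots,X_{t_d})'$ has exactly one decomposition. For every $j\in\llbracket1,d\rrbracket$, it satisfies
\begin{equation}\label{eq:mono}
a_{j,j}>a_{j+1,j}>\dots>a_{d,j}>0
\end{equation}
and
\begin{equation}\label{eq:pivot}
\frac{(t_j-t_{j-1})^\beta+t_j^\beta-t_{j-1}^\beta}{2}\leq\left(\frac{a_{j,j}}{K}\right)^\alpha\leq(t_j-t_{j-1})^\beta.
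\end{equation}
\item[(ii)] Let $\alpha\in(0,1)$ and $d\geq3$. The vector $(X_t,\dots,X_{t+d-1})'$ has no decomposition as soon as $t>0$ satisfies
\begin{equation}\label{eq:larget}
t^{H(1-\alpha)}>\frac{8}{\alpha(2-2^H)}.
\end{equation}
It has none for $t=1$ either, if $H$ is small enough given $\alpha$, or if $\alpha$ is small enough given $H$.
\end{enumerate}
\end{thm}

We prove Theorem~\ref{thm:main} in Appendix~\ref{sec:proof_main}.

The case $H=1/\alpha$ has an explicit solution~\cite{GSV}. We thus obtain a characterization: \emph{when $H\leq1/\alpha$, the decomposition of $(X_t,\dots,X_{t+d-1})'$ exists for all integers $t,d\geq1$ if and only if $\alpha\geq1$.}

By uniqueness, the matrices of part (i) are nested as observations are added. They therefore define one infinite sequence of stable variables with the codifference of the LFSM. For $\alpha=1$, the proof gives the closed form
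\begin{equation}\label{eq:cauchy}
a_{i,j}=\frac K2\left[(t_i-t_{j-1})^H-(t_i-t_j)^H+t_j^H-t_{j-1}^H\right],\qquad j\leq i,
\end{equation}
so the lower bound in~\eqref{eq:pivot} is attained.

Part (ii) shows that there is a real obstruction for small $\alpha$, where the numerical tests of~\cite{GSV} fail: no solution exists, even without constraints of sign or of monotonicity. It also shows that the successful tests reported there for some $\alpha<1$, with $t=1$, do not extend to all values of $t$.

\subsection{A nonlinear elimination principle}

Let $D$ be a symmetric real function on $\llbracket0,d\rrbracket^2$ which vanishes on the diagonal. We place the indices on a circle, so that $d+1$ stands for $0$, and we define
\begin{equation}\label{eq:mu}
\mu_D(i,\ell)=D(i-1,\ell-1)+D(i,\ell)-D(i-1,\ell)-D(i,\ell-1)
\end{equation}
for $1\leq i<\ell\leq d+1$. The inequalities $\mu_D\geq0$ define the metrics that Kalmanson considered for the travelling salesman problem~\cite{Kalmanson}. These are also known as circular decomposable metrics~\cite{CF}.

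\begin{thm}\label{thm:elim}
Let $\alpha\geq1$, and assume that $\mu_D(i,\ell)>0$ for all $1\leq i<\ell\leq d+1$. Then the system~\eqref{eq:system} has exactly one lower triangular solution with nonnegative diagonal. For every $j\in\llbracket1,d\rrbracket$, this solution satisfies~\eqref{eq:mono} and
\begin{equation}\label{eq:pivotD}
\frac{D(j-1,j)+D(0,j)-D(0,j-1)}{2}\leq a_{j,j}^\alpha\leq D(j-1,j).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{sec:proof_elim}. Its idea is as follows. The positivity of $\mu_D(1,\cdot)$ forces the first column to jump from $0$ to $a_{1,1}$ and then to decrease all the way round the circle. Since $|z|^\alpha$ is convex, subtracting the contribution of such a column from $D$ can only increase the remaining values of $\mu_D$. The hypothesis is thus inherited by a problem with one point less.

For $\alpha=2$, this step is the classical fact that a Schur complement of a graph Laplacian is again a Laplacian, known as the star-mesh transform or Kron reduction~\cite{DB}. For $\alpha=1$, it regroups the terms of the known expansion of a Kalmanson metric in circular splits~\cite{CF}. We have not found the statement for other exponents in the literature.

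Theorem~\ref{thm:elim} is not specific to the LFSM. For instance, Theorem~\ref{thm:main} only uses~\eqref{eq:scale}, so it holds for every nonzero $H$-selfsimilar $S\alpha S$ process with stationary increments, in the same range of parameters.

\subsection{Positive dependence: $H>1/\alpha$}

When $H>1/\alpha$, the function $t\mapsto t^\beta$ is convex, and Theorem~\ref{thm:elim} does not apply to the values of the process. It does apply to the increments $Y_i=X_i-X_{i-1}$, thanks to the following property.

\begin{pro}\label{pro:convex}
Let $\alpha\in(1,2]$ and $H\in(1/\alpha,1)$. The sequence $\left(\CD(Y_1,Y_{n+1})\right)_{n\geq0}$ is positive, strictly decreasing, and strictly convex.
\end{pro}

The proof is in Appendix~\ref{sec:proof_convex}. The behaviour of this sequence as $n\to\infty$ was found by Astrauskas, Levy, and Taqqu~\cite{ALT}, but here we need an inequality at every lag. For $\alpha=2$, the sequence is explicit and the result is known~\cite[Corollary 2.6]{MRSch}.

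\begin{thm}\label{thm:incr}
Let $\alpha\in(1,2]$ and $H\in(1/\alpha,1)$. For every $d\geq1$, the vector $(Y_1,\dots,Y_d)'$ has exactly one decomposition $\mathbf B=(b_{i,j})$. For every $j\in\llbracket1,d\rrbracket$, it satisfies $b_{j,j}>b_{j+1,j}>\dots>b_{d,j}>0$.
\end{thm}

We prove Theorem~\ref{thm:incr} in Appendix~\ref{sec:proof_incr}.

The cumulated coefficients $b_{j,j}+\dots+b_{i,j}$ are positive and increasing in $i$, which is the shape assumed in~\cite{GSV}. For $\alpha=2$, they form the decomposition of $(X_1,\dots,X_d)'$. For $\alpha<2$, the codifference is not bilinear, and matching it for the increments is a different requirement from matching it for the values. On the latter problem we have the following partial result.

\begin{pro}\label{pro:levels}
Let $\alpha\in(1,2]$, $H\in(1/\alpha,1)$, and $d\geq1$ be such that
\begin{equation}\label{eq:range}
(\alpha H-1)\ln(ed)\leq\left(\frac{\alpha-1}{400}\right)^{1/(\alpha-1)}.
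\end{equation}
Then $(X_1,\dots,X_d)'$ has exactly one decomposition, and $0<a_{j,j}<a_{j+1,j}<\dots<a_{d,j}$ for every $j$.
\end{pro}

The proof is in Appendix~\ref{sec:proof_levels}. The constant in~\eqref{eq:range} is far too small for applications. The result only shows that the admissible dimension grows at least exponentially in $1/(\alpha H-1)$.

\section{Consequences for the forecast}\label{sec:forecast}

Given the observations $X_{t_1},\dots,X_{t_{d-1}}$, the method of~\cite{GSV} solves $X_{t_i}=\sum_{j\leq i}a_{i,j}z_j$ for $z_1,\dots,z_{d-1}$, and predicts $X_{t_d}$ by
$$\widehat X_{t_d}=\sum_{j=1}^{d-1}a_{d,j}z_j.$$
In the model $\mathbf A\mathbf Z$, this is a metric projection, provided that the decomposition exists~\cite[Theorem 2]{GSV}. Theorem~\ref{thm:main} removes this proviso for $\alpha\geq1$ and $H<1/\alpha$. It also determines the sign of every weight of the predictor.

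\begin{pro}\label{pro:weights}
Let $\alpha\in[1,2]$, $H<1/\alpha$, and $d\geq2$. There are deterministic weights $u_1,\dots,u_{d-1}\in(0,1)$ such that
$$\widehat X_{t_d}-X_{t_{d-1}}=-\sum_{i=1}^{d-1}u_i\left(X_{t_i}-X_{t_{i-1}}\right).$$
\end{pro}

The proof is in Appendix~\ref{sec:proof_weights}. The forecast thus reverses a fraction of each past increment, at every lag, and never amplifies one of them.

The bounds~\eqref{eq:pivot} also control the accuracy of the method. Take $t_i=i$. In the model $\mathbf A\mathbf Z$, the forecast error is $a_{d,d}Z_d$, whereas the naive forecast by the last observation has an error of scale $K$. For every $p\in(0,\alpha)$, the ratio of the two $L^p$ errors is therefore
$$\frac{a_{d,d}}{K}\in\left(2^{-1/\alpha},1\right].$$
The gain from a longer history is bounded uniformly in $d$, in agreement with the limited effect of $d$ seen numerically in~\cite{GSV}. Like the error formula of that article, this statement concerns the model $\mathbf A\mathbf Z$, which need not have the same law as the LFSM.

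For $H>1/\alpha$, the same algorithm can be run on the increments with the matrix $\mathbf B$ of Theorem~\ref{thm:incr}. A codifference predictor is thus available in every dimension for all $\alpha\in[1,2]$ and $H\in(0,1)$.

\section{Conclusion}\label{sec:conclusion}

For negatively dependent increments, the decomposition of Garcin, Sawaya, and Valade exists for all observation times exactly when $\alpha\geq1$. It is then unique, and the constraints assumed in their theorem always hold. For positively dependent increments, the vector of increments can always be decomposed.

Two questions remain open. The first is whether $(X_1,\dots,X_d)'$ has a decomposition for every $d$ when $1<\alpha<2$ and $H>1/\alpha$. The second is to find the exact set of pairs $(\alpha,H)$ with $\alpha<1$ for which this same vector, which corresponds to $t=1$, has a decomposition in every dimension.

\begin{thebibliography}{99}

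\bibitem{ALT} A. Astrauskas, J.B. Levy, and M.S. Taqqu. The asymptotic dependence structure of the linear fractional L\'evy motion. \emph{Lithuanian Mathematical Journal}, 31(1), 1991.

\bibitem{Ball} K. Ball. Isometric embedding in $\ell_p$-spaces. \emph{European Journal of Combinatorics}, 11(4):305--311, 1990.

\bibitem{CF} V. Chepoi and B. Fichet. A note on circular decomposable metrics. \emph{Geometriae Dedicata}, 69:237--240, 1998.

\bibitem{DB} F. D\"orfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Transactions on Circuits and Systems I}, 60(1):150--163, 2013.

\bibitem{GSV} M. Garcin, K. Sawaya, and T. Valade. Prediction of linear fractional stable motions using codifference, with application to non-Gaussian rough volatility. arXiv:2507.15437, 2025.

\bibitem{Kalmanson} K. Kalmanson. Edgeconvex circuits and the traveling salesman problem. \emph{Canadian Journal of Mathematics}, 27(5):1000--1010, 1975.

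\bibitem{KSS} W. Karcher, E. Shmileva, and E. Spodarev. Extrapolation of stable random fields. \emph{Journal of Multivariate Analysis}, 115:516--536, 2013.

\bibitem{MRSch} Y. Mishura, K. Ralchenko, and R.L. Schilling. Analytical and computational problems related to fractional Gaussian noise. arXiv:2209.02501, 2022.

\bibitem{MRShk} Y. Mishura, K. Ralchenko, and S. Shklyar. General conditions of weak convergence of discrete-time multiplicative scheme to asset price with memory. \emph{Risks}, 8(1):11, 2020.

\bibitem{SamTaq} G. Samorodnitsky and M.S. Taqqu. \emph{Stable non-Gaussian random processes: stochastic models with infinite variance}. Chapman \& Hall, 1994.

\bibitem{SSR} E. Spodarev, E. Shmileva, and S. Roth. Extrapolation of stationary random fields. arXiv:1306.6205, 2013.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{pro:system}}\label{sec:proof_system}

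\begin{proof}
We have $\CD(U_i,U_\ell)=D(0,i)+D(0,\ell)-D(i,\ell)$, and in particular $\CD(U_i,U_i)=2D(0,i)$. So $D$ and the codifference matrix determine each other. The left-hand side of~\eqref{eq:system} is the function $D$ of the vector $\mathbf A\mathbf Z$, which proves the first claim.

Let $\alpha>1$, let $\mathbf A$ be a decomposition with positive diagonal, and let $\widetilde{\mathbf A}$ be any decomposition. Assume that their first $j-1$ columns agree. Equation~\eqref{eq:system} for the pair $(j-1,j)$ gives $\widetilde a_{j,j}=a_{j,j}=:c>0$. For $\ell>j$, subtract the equation for $(j,\ell)$ from the one for $(j-1,\ell)$. The columns of index larger than $j$ cancel, because they vanish in rows $j-1$ and $j$. We obtain $f_c(\widetilde a_{\ell,j})=f_c(a_{\ell,j})$. Since $f_c$ is injective, the $j$-th columns agree, and we conclude by induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

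Dividing the process and the coefficients by $K$, we assume that $K=1$. Here $\beta\in(0,1)$.

\begin{proof}[Proof of (i)]
We apply Theorem~\ref{thm:elim}, proved independently in Appendix~\ref{sec:proof_elim}, to $D(i,\ell)=|t_\ell-t_i|^\beta$. For $1\leq i<\ell\leq d$,
$$\mu_D(i,\ell)=\beta(1-\beta)\int_{t_{i-1}}^{t_i}\int_{t_{\ell-1}}^{t_\ell}(v-u)^{\beta-2}\,dv\,du>0.$$
For $1\leq i\leq d$,
$$\mu_D(i,d+1)=\left[(t_d-t_{i-1})^\beta-(t_d-t_i)^\beta\right]+\left[t_i^\beta-t_{i-1}^\beta\right]>0.$$
Theorem~\ref{thm:elim} and Proposition~\ref{pro:system} then give existence, uniqueness, \eqref{eq:mono}, and~\eqref{eq:pivot}. Formula~\eqref{eq:cauchy} is a particular case of~\eqref{eq:cauchyD} below.
\end{proof}

\begin{proof}[Proof of (ii)]
Condition~\eqref{eq:larget} implies $t>1$, so we can assume $t\geq1$. The upper left $3\times3$ block of a decomposition is a decomposition of $(X_t,X_{t+1},X_{t+2})'$, so we can also assume $d=3$. Suppose that a decomposition exists.

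We first identify its first column. We have $a_{1,1}=c:=t^H$. Let $x\in\{1,2\}$ and $z=a_{x+1,1}$. The equations for the pairs $(0,x+1)$ and $(1,x+1)$ give
$$f_c(z)=(t+x)^\beta-x^\beta>0\qquad\text{and}\qquad|z-c|\leq x^H.$$
The first relation implies $z>c/2$. If we had $z\geq c$, then, as $f_c$ decreases on $[c,\infty)$ and $H<1$,
$$f_c(z)\geq f_c(c+x^H)=(t^H+x^H)^\alpha-x^\beta>(t+x)^\beta-x^\beta,$$
which is impossible. Hence $G_x:=c-z$ belongs to $(0,c/2)$, is at most $x^H$, and solves
\begin{equation}\label{eq:G}
(c-G_x)^\alpha-G_x^\alpha=(t+x)^\beta-x^\beta.
\end{equation}
The left-hand side decreases in $G_x$ and the right-hand side decreases in $x$, so $G_1<G_2$.

We now use the other columns. Since $\alpha<1$, we have $|a_{3,j}-a_{2,j}|^\alpha\leq|a_{2,j}|^\alpha+|a_{3,j}|^\alpha$. We sum over $j\in\{2,3\}$ and use the equations for the pairs $(2,3)$, $(1,2)$, and $(1,3)$. This gives the necessary condition
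\begin{equation}\label{eq:triangle}
1-(G_2-G_1)^\alpha\leq\left(1-G_1^\alpha\right)+\left(2^\beta-G_2^\alpha\right).
\end{equation}

\emph{Large $t$.} Let $\varepsilon=c^{\alpha-1}=t^{-H(1-\alpha)}$, and note that $t^{\beta-1}\leq\varepsilon$. By~\eqref{eq:G}, and since $(1-y)^\alpha\geq1-y$ on $[0,1]$,
$$x^\beta-G_x^\alpha=\left[(t+x)^\beta-t^\beta\right]+\left[c^\alpha-(c-G_x)^\alpha\right]\leq xt^{\beta-1}+G_xc^{\alpha-1}\leq2x\varepsilon.$$
So the right-hand side of~\eqref{eq:triangle} is at most $6\varepsilon$. Next, $1-y^\alpha\geq\alpha(1-y)$ for all $y\geq0$. With $y=G_1$, this gives $\alpha(1-G_1)\leq2\varepsilon$. With $y=G_2-G_1$, it shows that the left-hand side of~\eqref{eq:triangle} is at least
$$\alpha(2-G_2)-\alpha(1-G_1)\geq\alpha(2-2^H)-2\varepsilon.$$
Therefore $\alpha(2-2^H)\leq8\varepsilon$, which contradicts~\eqref{eq:larget}.

\emph{Small $H$.} Let $t=1$, so that $c=1$, and fix $\alpha$. As $H\to0$, the solutions $G_1$ and $G_2$ of~\eqref{eq:G} both tend to $1/2$. The left-hand side of~\eqref{eq:triangle} tends to $1$, and the right-hand side to $2-2^{1-\alpha}<1$. So~\eqref{eq:triangle} fails for small $H$.

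\emph{Small $\alpha$.} Let $t=1$ and fix $H$. We divide~\eqref{eq:G} by $\alpha$ and let $\alpha\to0$. The decreasing functions $G\mapsto((1-G)^\alpha-G^\alpha)/\alpha$ converge on $(0,1)$ to the strictly decreasing function $\ln((1-G)/G)$, and the right-hand side converges to $H\ln(1+1/x)$. Hence $1/G_x\to1+(1+1/x)^H$. The difference between the left-hand and the right-hand sides of~\eqref{eq:triangle}, divided by $\alpha$, therefore tends to
$$\lim_{\alpha\to0}\ln\frac{G_1G_2}{2^H(G_2-G_1)}=-\ln\left(4^H-3^H\right).$$
This limit is positive because $H<1$. So~\eqref{eq:triangle} fails for small $\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:elim}}\label{sec:proof_elim}

\begin{proof}
We start with two elementary facts. First, the definition~\eqref{eq:mu} telescopes: for $1\leq j\leq i\leq d$,
\begin{equation}\label{eq:telescope}
\sum_{\ell=i+1}^{d+1}\mu_D(j,\ell)=D(j-1,i)-D(j,i)+D(0,j)-D(0,j-1).
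\end{equation}
Second, for $x,y,z\geq0$, the convexity of $s\mapsto s^\alpha$ gives
\begin{equation}\label{eq:Q}
Q(x,y,z):=(x+y+z)^\alpha+y^\alpha-(x+y)^\alpha-(y+z)^\alpha\geq0,
\end{equation}
with equality if $\alpha=1$.

We prove by induction on $d$ that there is exactly one solution, that it satisfies~\eqref{eq:mono}, and that
\begin{equation}\label{eq:induct}
2a_{j,j}^\alpha\geq\sum_{\ell=j+1}^{d+1}\mu_D(j,\ell),\qquad j\in\llbracket1,d\rrbracket.
\end{equation}
By~\eqref{eq:telescope} with $i=j=1$, we have $2D(0,1)=\sum_{\ell\geq2}\mu_D(1,\ell)>0$. The equation for the pair $(0,1)$ forces $a_{1,1}=c:=D(0,1)^{1/\alpha}>0$, and~\eqref{eq:induct} is then an equality for $j=1$. This settles the case $d=1$. Let now $d\geq2$.

\emph{The first column.} Let $r_\ell=D(0,\ell)-D(1,\ell)$. We have $r_{\ell-1}-r_\ell=\mu_D(1,\ell)$ for $2\leq\ell\leq d+1$, so that
$$c^\alpha=r_1>r_2>\dots>r_d>r_{d+1}=-c^\alpha.$$
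For $2\leq\ell\leq d$, the difference of the equations for $(0,\ell)$ and $(1,\ell)$ reads $f_c(a_{\ell,1})=r_\ell$. As $\alpha\geq1$, the function $f_c$ is nondecreasing on $\mathbb R$, and it increases strictly from $-c^\alpha$ to $c^\alpha$ on $[0,c]$. This equation thus has exactly one real solution $g_\ell$. With $g_1=c$ and $g_0=g_{d+1}=0$, we get
\begin{equation}\label{eq:g}
g_1>g_2>\dots>g_d>g_{d+1}=0.
\end{equation}

\emph{The reduced problem.} Let $R(i,\ell)=D(i,\ell)-|g_\ell-g_i|^\alpha$. The relation $f_c(g_\ell)=r_\ell$ holds for all $\ell\in\llbracket0,d\rrbracket$, and it means that
\begin{equation}\label{eq:merge}
R(0,\ell)=R(1,\ell).
\end{equation}
Define $D'(i,\ell)=R(i+1,\ell+1)$ on $\llbracket0,d-1\rrbracket^2$. This function is symmetric and vanishes on the diagonal. In a lower triangular matrix, the columns $2,\dots,d$ vanish in rows $0$ and $1$. So, by~\eqref{eq:merge}, once the first column is $(g_1,\dots,g_d)'$, the equations for $(0,\ell)$ and $(1,\ell)$ coincide. Consequently, $\mathbf A$ solves~\eqref{eq:system} for $D$ if and only if its first column is $(g_1,\dots,g_d)'$ and the matrix obtained by deleting its first row and first column solves~\eqref{eq:system} for $D'$.

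\emph{The reduced problem satisfies the hypothesis.} For $2\leq i<\ell\leq d+1$, we have $\mu_{D'}(i-1,\ell-1)=\mu_R(i,\ell)$. This is immediate if $\ell\leq d$. If $\ell=d+1$, it follows from~\eqref{eq:merge}, because the circle of $D'$ closes at the former index $1$ instead of $0$. Hence
\begin{equation}\label{eq:increase}
\mu_{D'}(i-1,\ell-1)=\mu_D(i,\ell)+Q\left(g_{i-1}-g_i,\;g_i-g_{\ell-1},\;g_{\ell-1}-g_\ell\right)\geq\mu_D(i,\ell)>0,
\end{equation}
since the three arguments of $Q$ are nonnegative by~\eqref{eq:g}.

The induction hypothesis thus applies to $D'$, and gives existence and uniqueness for $D$. Combined with~\eqref{eq:g}, it gives~\eqref{eq:mono}. Combined with~\eqref{eq:increase}, it gives~\eqref{eq:induct} for $j\geq2$. This completes the induction.

By~\eqref{eq:telescope} with $i=j$, inequality~\eqref{eq:induct} is the lower bound in~\eqref{eq:pivotD}. The upper bound follows from the equation for the pair $(j-1,j)$.

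Finally, if $\alpha=1$, then $2g_i=r_i+c=\sum_{\ell>i}\mu_D(1,\ell)$, and the term $Q$ in~\eqref{eq:increase} vanishes. The same induction and~\eqref{eq:telescope} then yield
\begin{equation}\label{eq:cauchyD}
2a_{i,j}=D(j-1,i)-D(j,i)+D(0,j)-D(0,j-1)
\end{equation}
for all $j\leq i$.
\end{proof}

\section{Proof of Proposition~\ref{pro:convex}}\label{sec:proof_convex}

\begin{proof}
Let $\gamma=\alpha-1\in(0,1]$, $\delta=H-1/\alpha>0$, and $\varphi(s)=s_+^\delta-(s-1)_+^\delta$. For $h\geq0$, define
$$V(h)=\|X_{h+1}-X_h-X_1\|_\alpha^\alpha=\int_{\mathbb R}|\varphi(s)-\varphi(s-h)|^\alpha ds.$$
Then $\CD(Y_1,Y_{n+1})=2K^\alpha-V(n)$. It is enough to prove that
\begin{equation}\label{eq:concave}
V(n-1)+V(n+1)<2V(n),\qquad n\geq1.
\end{equation}
Indeed, a nonnegative and strictly concave sequence on $\mathbb N$ is strictly increasing. Moreover, $\varphi\geq0$ implies $V\leq2\int\varphi^\alpha=2K^\alpha$, so that $V(n)<V(n+1)\leq2K^\alpha$.

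\emph{Step 1: the kernel.} The function $\varphi$ is absolutely continuous, with $\varphi'\in L^1$. It vanishes on $(-\infty,0]$, increases from $0$ to $1$ on $[0,1]$, and then decreases to $0$. For $w\in(0,1)$, we denote by $s_-(w)<1<s_+(w)$ its two preimages. For $s>1$, let $m(s)=-\varphi'(s)>0$. On $(1,\infty)$, the function $\varphi(s)=\delta\int_0^1(s-u)^{\delta-1}du$ is a mixture of log-convex functions, so it is log-convex. Thus $m$ and $m/\varphi$ are nonincreasing there. The same formula gives $m(s)\geq(1-\delta)\varphi(s)/s$. Since $1-\delta>1/\alpha$, and $m(s)=\delta(s-1)^{\delta-1}-\delta s^{\delta-1}$, we obtain
\begin{equation}\label{eq:m}
\frac{\varphi(s)}{\alpha s}\leq m(s)\leq\delta(s-1)^{\delta-1},\qquad s>1.
\end{equation}

\emph{Step 2: the derivative of $V$.} Let $\psi(x)=\alpha|x|^\gamma\sgn(x)$. For every $s$,
$$|\varphi(s)-\varphi(s-h)|^\alpha=\int_0^h\psi\big(\varphi(s)-\varphi(s-u)\big)\varphi'(s-u)\,du.$$
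As $\varphi$ is bounded and continuous and $\varphi'\in L^1$, Fubini's theorem and dominated convergence show that $V$ is continuously differentiable, with
$$V'(h)=\int_0^\infty\psi\big(\varphi(s+h)-\varphi(s)\big)\varphi'(s)\,ds.$$
For $s>0$ and $h\geq1$, set
$$N_h(s)=m(s+h)\,|\varphi(s+h)-\varphi(s)|^{\gamma-1},\qquad I_\pm(h)=\int_0^1N_h(s_\pm(w))\,dw.$$
The map $h\mapsto\varphi(s+h)$ is smooth and strictly decreasing on $[1,\infty)$, and $\psi'$ is locally integrable. So, for $1\leq h_1<h_2$,
$$\psi\big(\varphi(s+h_1)-\varphi(s)\big)-\psi\big(\varphi(s+h_2)-\varphi(s)\big)=\alpha\gamma\int_{h_1}^{h_2}N_h(s)\,dh.$$
We integrate this bounded function of $s$ against $\varphi'(s)\,ds$, separately on $(0,1)$ and on $(1,\infty)$, with the change of variable $w=\varphi(s)$. By Tonelli's theorem, $I_-$ and $I_+$ are integrable on $[h_1,h_2]$, and
\begin{equation}\label{eq:Vprime}
V'(h_1)-V'(h_2)=\alpha\gamma\int_{h_1}^{h_2}\big(I_-(h)-I_+(h)\big)\,dh.
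\end{equation}

\emph{Step 3: comparison of $I_-$ and $I_+$.} Fix $h>1$ such that both integrals are finite, which is the case for almost every $h$. On $[0,1]$, the function $s\mapsto\varphi(s+h)-\varphi(s)$ decreases strictly from a positive to a negative value. Let $s_0$ be its zero, and set
$$p=s_0+h,\qquad w_0=\varphi(s_0)=\varphi(p),\qquad\lambda=\frac{m(p)}{\varphi(p)}.$$
Since $p<2h$, we get $\lambda h\geq1/(2\alpha)$ from~\eqref{eq:m}.

If $w>w_0$, then $w>\varphi(s_-(w)+h)>\varphi(s_+(w)+h)$. As $m$ is nonincreasing and $\gamma\leq1$, it follows that
\begin{equation}\label{eq:high}
N_h(s_-(w))\geq N_h(s_+(w)),\qquad w\in(w_0,1).
\end{equation}

Let now $w=uw_0$ with $u\in(0,1)$. Consider first $s=s_-(w)<s_0$, and let $q=\varphi(s+h)$. As $s+h<p$, we have $q\geq w_0$ and $m(s+h)\geq\lambda q$. By~\eqref{eq:m},
$$q-w_0=\int_s^{s_0}m(r+h)\,dr\leq\int_s^{s_0}\delta r^{\delta-1}dr=w_0-w,$$
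that is, $q\leq(2-u)w_0$. Therefore
$$N_h(s)\geq\lambda q^\gamma\left(1-\frac wq\right)^{\gamma-1}\geq\lambda w_0^\gamma\left(\frac{2-u}{2-2u}\right)^{1-\gamma}.$$
Since $\int_0^1\ln\frac{2-u}{2-2u}\,du=\ln2$, Jensen's inequality for the exponential gives
\begin{equation}\label{eq:lowminus}
\int_0^{w_0}N_h(s_-(w))\,dw\geq2^{1-\gamma}\lambda w_0^\alpha.
\end{equation}
Consider next $s=s_+(w)>p$. We have $\varphi(s)-\varphi(s+h)\geq h\,m(s+h)$ and $m(s+h)\leq\lambda\varphi(s+h)\leq\lambda w$. Hence $N_h(s)\leq h^{\gamma-1}(\lambda w)^\gamma$, and
\begin{equation}\label{eq:lowplus}
\int_0^{w_0}N_h(s_+(w))\,dw\leq\frac{(\lambda h)^{\gamma-1}}{\alpha}\lambda w_0^\alpha\leq\alpha^{-\gamma}\,2^{1-\gamma}\lambda w_0^\alpha.
\end{equation}
As $\alpha^{-\gamma}<1$, the bounds~\eqref{eq:high}, \eqref{eq:lowminus}, and~\eqref{eq:lowplus} give $I_-(h)>I_+(h)$. By~\eqref{eq:Vprime}, $V'$ is strictly decreasing on $[1,\infty)$. This proves~\eqref{eq:concave} for $n\geq2$.

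\emph{Step 4: the first lag.} By selfsimilarity, for $h>0$,
$$V(h)=h^\beta\|X_{1+1/h}-X_1-X_{1/h}\|_\alpha^\alpha=h^\beta V(1/h).$$
Differentiating at $h=1$ gives $V'(1)=\beta V(1)/2\leq V(1)$. By Step 3, $V(2)<V(1)+V'(1)\leq2V(1)$. As $V(0)=0$, this is~\eqref{eq:concave} for $n=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:incr}}\label{sec:proof_incr}

\begin{proof}
Let $\tau_n=\CD(Y_1,Y_{n+1})$. For the stationary vector $(Y_1,\dots,Y_d)'$, we have $D(0,i)=K^\alpha$ and $D(i,\ell)=2K^\alpha-\tau_{|\ell-i|}$ when $i,\ell\in\llbracket1,d\rrbracket$. Therefore
$$\mu_D(i,\ell)=\left\{\begin{array}{ll}
\tau_{\ell-i+1}-2\tau_{\ell-i}+\tau_{\ell-i-1} & \text{if } 2\leq i<\ell\leq d,\\
\tau_{\ell-2}-\tau_{\ell-1} & \text{if } i=1 \text{ and } 2\leq\ell\leq d,\\
\tau_{d-i}-\tau_{d-i+1} & \text{if } 2\leq i\leq d \text{ and } \ell=d+1,\\
\tau_{d-1} & \text{if } i=1 \text{ and } \ell=d+1.
\end{array}\right.$$
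All these numbers are positive by Proposition~\ref{pro:convex}. We conclude with Theorem~\ref{thm:elim} and Proposition~\ref{pro:system}.
\end{proof}

\section{Proof of Proposition~\ref{pro:levels}}\label{sec:proof_levels}

\begin{proof}
We assume again that $K=1$. Let $\gamma=\alpha-1$, $\eta=\beta-1$, and $\omega=\eta\ln(ed)$. Condition~\eqref{eq:range} gives $\eta\leq\omega\leq\omega^\gamma\leq\gamma/400$. In this proof, $b_{i,j}=a_{i,j}-a_{i-1,j}$ and $E_j(i,\ell)=|a_{\ell,j}-a_{i,j}|^\alpha$.

By~\eqref{eq:mu} and an induction on the distance between indices, a symmetric function $D$ with zero diagonal is determined by the numbers $D(k-1,k)$ and $\mu_D(k,\ell)$ with $\ell\leq d$. Moreover, $\mu_{E_j}(k,\ell)=0$ if $j>k$. So~\eqref{eq:system} is equivalent to the equations
\begin{equation}\label{eq:diffsystem}
\sum_{j\leq k}|b_{k,j}|^\alpha=1,\qquad-\sum_{j\leq k}\mu_{E_j}(k,k+n)=\kappa_n,
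\end{equation}
for $k\in\llbracket1,d\rrbracket$ and $n\in\llbracket1,d-k\rrbracket$, where
$$\kappa_n=(n+1)^\beta-2n^\beta+(n-1)^\beta=\beta\eta\int_{-1}^1(1-|s|)(n+s)^{\eta-1}ds.$$
Jensen's inequality gives $\kappa_n\geq\eta/n$. In the other direction, $(n+s)^\eta\leq d^\eta\leq e^{1/400}$, and
$$\int_{-1}^1\frac{1-|s|}{n+s}\,ds=\int_0^1\frac{2n(1-s)}{n^2-s^2}\,ds\leq\frac{2\ln2}{n}.$$
As $\beta<\alpha$, we obtain $\kappa_n\leq2\alpha\eta/n$.

We show by induction on $k$ that the equations~\eqref{eq:diffsystem} of index $k$ have exactly one solution for column $k$, and that it satisfies
\begin{equation}\label{eq:hyp}
a_{k,k}>0,\qquad\frac{\eta}{4n}\leq b_{k+n,k}\leq\frac{4\eta}{n},\qquad n\in\llbracket1,d-k\rrbracket.
\end{equation}
Assume this for all the columns $j<k$. First,
$$\sum_{j<k}b_{k,j}^\alpha\leq(4\eta)^\alpha\sum_{r\geq1}r^{-\alpha}\leq\frac{32\eta^{1+\gamma}}{\gamma}\leq\frac14.$$
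So the first equation determines $c=a_{k,k}$, and $3/4\leq c^\alpha\leq c^\gamma\leq1$.

Next, we bound the contribution $S_n=-\sum_{j<k}\mu_{E_j}(k,k+n)$ of the earlier columns. The term $j=k-r$ equals $Q(x,y,z)$, as defined in~\eqref{eq:Q}, with $x=b_{k,j}$, $y=a_{k+n-1,j}-a_{k,j}$, and $z=b_{k+n,j}$. By~\eqref{eq:hyp}, these numbers are nonnegative, and
$$x\leq\frac{4\eta}{r},\qquad z\leq\frac{4\eta}{r+n},\qquad x+y\geq\frac\eta4\Lambda(r),\qquad\text{where }\Lambda(r)=\ln\left(1+\frac nr\right).$$
Since $v^\gamma-(v-x)^\gamma\leq xv^{\gamma-1}$ for $v\geq x$,
$$Q(x,y,z)=\alpha\int_0^z\left[(x+y+w)^\gamma-(y+w)^\gamma\right]dw\leq\alpha xz(x+y)^{\gamma-1}.$$
We have $|\Lambda'(r)|=n/(r(r+n))$ and $\alpha4^{1-\gamma}\leq4$. For $s\in[r,r+1]$, we also have $|\Lambda'(r)|\leq3|\Lambda'(s)|$ and $\Lambda(r)^{\gamma-1}\leq\Lambda(s)^{\gamma-1}$. Hence
$$0\leq S_n\leq\frac{64\eta^{1+\gamma}}{n}\sum_{r\geq1}|\Lambda'(r)|\Lambda(r)^{\gamma-1}\leq\frac{192\eta^{1+\gamma}}{n}\,\frac{\Lambda(1)^\gamma}{\gamma}\leq\frac{192\,\omega^\gamma}{\gamma}\,\frac\eta n\leq\frac{\eta}{2n}.$$

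The second equation of~\eqref{eq:diffsystem} now reads
\begin{equation}\label{eq:column}
f_c(a_{k+n,k})-f_c(a_{k+n-1,k})=\kappa_n-S_n\in\left[\frac{\eta}{2n},\frac{2\alpha\eta}{n}\right].
\end{equation}
As $f_c$ is an increasing bijection of $\mathbb R$, it defines a unique sequence $a_{k+n,k}$, which increases from $c$. For $v\in[0,4\omega]$, we have $v^\gamma\leq1/100$, and so
$$f_c'(c+v)=\alpha\left[(c+v)^\gamma-v^\gamma\right]\in[\alpha/2,\alpha].$$
The sum over $n$ of the right-hand sides of~\eqref{eq:column} is at most $2\alpha\omega\leq f_c(c+4\omega)-f_c(c)$. The whole sequence therefore stays in $[c,c+4\omega]$. The mean value theorem applied to~\eqref{eq:column} gives~\eqref{eq:hyp}, which completes the induction.
\end{proof}

\section{Proof of Proposition~\ref{pro:weights}}\label{sec:proof_weights}

\begin{proof}
Set $u_d=1$ and define, for $j=d-1,\dots,1$,
$$u_j=\sum_{i=j+1}^d\frac{a_{i-1,j}-a_{i,j}}{a_{j,j}}\,u_i.$$
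By~\eqref{eq:mono}, the coefficients of this sum are positive and add up to $1-a_{d,j}/a_{j,j}<1$. A backward induction gives $u_j\in(0,1)$ for all $j<d$.

Since $a_{j-1,j}=0$, the definition of $u_j$ also reads
$$a_{d,j}-a_{d-1,j}=-\sum_{i=1}^{d-1}u_i(a_{i,j}-a_{i-1,j}).$$
We multiply by $z_j$ and sum over $j\in\llbracket1,d-1\rrbracket$. The left-hand side becomes $\widehat X_{t_d}-X_{t_{d-1}}$, and the right-hand side becomes $-\sum_{i<d}u_i(X_{t_i}-X_{t_{i-1}})$.
\end{proof}

\end{document}
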